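# Dueling Bandits: Almost Always Unique Winners with Near-Linear Asymptotic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

The top cycle, uncovered set and Banks set provide winners for dueling bandits without a Condorcet winner, but on almost all tournaments they select every arm. The Copeland set almost always selects one arm, but confirming that arm takes polynomially more duels than confirming a Condorcet winner. We show that uniqueness does not force this cost. For all large $K$, we construct a label-invariant, monotone refinement of the uncovered set that selects exactly one arm on almost all $K$-arm tournaments. On every preference matrix with minimum margin $\Delta>0$, its expected anytime regret is $K^{1+o(1)}\Delta^{-2}\ln T$, plus a term $O(K^2\Delta^{-2}\ln^2(K/\Delta))$ that does not grow with $T$. The exponent of $K$ in the first term is optimal. Without the monotonicity guarantee, the same holds for a refinement of the Banks set. The construction can be adapted to any prior under which edges are independent and each orientation has probability at least $1/\ln K$.

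## 1 Introduction

When a dueling bandit problem has a Condorcet winner, its optimal regret scales as $K\ln T$ [2, 3]. Ramamohan, Rajkumar and Agarwal [1] proposed general tournament solutions as targets for the remaining cases, motivated in part by their differing power to discriminate between arms. They obtained $O(K^2\ln T)$ regret for the top cycle, uncovered set and Banks set, and asked whether the factor $K^2$ is needed.

These three targets discriminate very little: each contains all arms in almost every tournament [6]. The Copeland set almost always contains just one [7]. However, its near-linear regret bounds apply when the winner loses to few arms, and a quadratic coefficient is needed in general [4, 5]. This suggests a more basic form of the question in [1]:

*Can a notion of winner always exist, almost always be unique, and have essentially the asymptotic cost of a Condorcet winner?*

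Breaking ties by index is not allowed, because a tournament solution must ignore the names of the arms. The winner has to be singled out by the comparisons alone. It must also remain a winner under every change that a sparse check could miss.

We answer the question positively. Our *panel solution* chooses a panel of about $\ln^3K$ arms and selects the outsider with the best record against it. Like the Copeland set, it is monotone, selects only uncovered arms, and almost always selects just one.

| Target | Winners, almost always | Monotone | Worst-case cost of identification, in units of $\Delta^{-2}\ln(1/\delta)$ as $\delta\to0$ |
|---|---|---|---|
| Any Condorcet-consistent solution | | | $\Omega(K)$ |
| Copeland set | 1 | yes | $\Theta(K^2)$ for odd $K$ |
| Panel solution (Theorem 7) | 1 | yes | $K^{1+o(1)}$ |
| Banks refinement (Corollary 10) | 1 | not claimed | $K^{1+o(1)}$ |

Table 1: Cost of finding a winner with error probability $\delta$. The lower bounds are in Section 5. The upper bounds also hold for regret, with $\ln T$ in place of $\ln(1/\delta)$.

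Our generic algorithm follows Karnin's strategy of exploring and then verifying [8]. Its converse is close to the lower bound of Degenne and Koolen [9], and the governing quantity is a form of fractional certificate complexity [10, 11]. In the noiseless model, computing the whole winning set of the standard solutions takes quadratically many queries [12], while some uncovered arm can be found with nearly linearly many [13]. The latter algorithm does not single out one arm.

Naming vertices by their adjacency to a canonical set of high-degree vertices goes back to Babai, Erdős and Selkow [14]; see [15] for randomly perturbed graphs. The new ingredient here is a choice of that set which can be verified at near-linear cost. Its analysis borrows the layer-by-layer Rademacher argument used for neural networks [16].

## 2 Dueling Bandits, Tournament Solutions, and Certificates

**Dueling Bandits.** On each trial the learner picks $i,j\in[K]$, and $i$ wins with probability $P_{ij}=1-P_{ji}$. The minimum margin $\Delta=\min_{i\ne j}|P_{ij}-\frac12|$ is positive and unknown. We represent the induced tournament by the matrix $M_{ij}=\operatorname{sign}(P_{ij}-\frac12)$. The set of unordered pairs oriented differently in $M$ and $M'$ is denoted $M\triangle M'$.

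**Tournament Solutions.** A *tournament solution* $\mathsf S$ assigns a nonempty set of arms to each tournament and commutes with relabeling the arms. It *refines* $\mathsf S'$ if $\mathsf S(M)\subseteq\mathsf S'(M)$ for all $M$. It is *monotone* if a winner remains a winner when one of its losses is reversed. It is *Condorcet-consistent* if an arm that beats all others is the sole winner.

The uncovered set UC consists of the arms that reach every other arm in at most two steps. The Banks set BA consists of the top arms of the maximal transitive subtournaments. The Copeland set CO consists of the arms with the most wins.

**Definition 1 (Smooth prior).** A distribution on tournaments is *smooth* if its edges are independent and each orientation of each edge has probability at least $1/\ln K$.

The uniform distribution is smooth for large $K$, and "almost all" refers to it. Priors serve only to measure how often the winner is unique. All regret bounds hold on every instance.

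**Regret Measures.** Let $\mathcal R_T$ be the number of trials $t\le T$ on which the learner does *not* play a pair $(x,x)$ with $x\in\mathsf S(M)$. This dominates every normalized, proper regret measure of [1].

**Definition 2 (Certificate).** A *certificate* for $\mathsf S$ at $M$ is an arm $x$ together with nonnegative weights $w$ on pairs such that
$$w(M\triangle M')<1\ \Longrightarrow\ x\in\mathsf S(M')\qquad\text{for all }M'.$$
Its *size* is its total weight. Let $\operatorname{cert}(\mathsf S,M)$ be the smallest size, and put $\operatorname{cert}(\mathsf S)=\max_M\operatorname{cert}(\mathsf S,M)\le\binom K2$.

## 3 VERIFY-TS: A Generic Algorithm Based on Certificates

**Algorithm 1: VERIFY-TS($\delta$).** For $k=1,2,\dots$, set $\gamma=2^{-k}$ and $n=\lceil\gamma^{-2}\ln(4K)\rceil$, and do the following.

1. Duel every pair $n$ times and form the majority tournament $\widehat M$.
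2. Take a smallest certificate $(x,w)$ at $\widehat M$.
3. Duel each pair $e$ a further $n+\lceil w_e\gamma^{-2}\ln(2^k/\delta)\rceil$ times.
4. Return $x$ if, in every pair, the arm favored by $\widehat M$ won at least a fraction $\frac12+\gamma$ of the duels of step 3.

The anytime version uses epochs of lengths $T_r=2^{2^r}$. In epoch $r$ it runs VERIFY-TS($1/T_r$) and then plays $(x,x)$ for whatever remains of the epoch.

**Regret Analysis.** The next two results are proved in Appendix A.

**Theorem 3 (Upper bounds).** *For every tournament solution $\mathsf S$ and every instance, VERIFY-TS($\delta$) returns a winner with probability at least $1-\delta$. Its expected number of duels is*
$$O\Big(\frac{\operatorname{cert}(\mathsf S)\ln(1/\delta)+K^2\ln(K/\Delta)}{\Delta^2}\Big).$$
*For all $T\ge3$, the anytime version satisfies*
$$\mathbb E\,\mathcal R_T=O\Big(\frac{(1+\operatorname{cert}(\mathsf S))\ln T+K^2\ln^2(K/\Delta)}{\Delta^2}\Big).$$

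**Theorem 4 (Converse for identification).** *Let $\Delta\le\frac14$, and let $\delta$ be sufficiently small in terms of $K$. Suppose that on every instance an algorithm stops almost surely and returns a winner of $\mathsf S$ with probability at least $1-\delta$. On the instance $P_{ij}=\frac12+\Delta M_{ij}$, its expected number of duels is at least $\operatorname{cert}(\mathsf S,M)\ln(1/\delta)/(88\Delta^2)$.*

## 4 Tournament Solutions with Almost Always Unique Winners

Throughout this section $K$ is sufficiently large and $\mu$ is a smooth prior. Implied constants are absolute. Put
$$\ell=\lceil\ln K\rceil,\qquad D=\ell^2,\qquad \kappa=\ell^{-10},\qquad \tau=\ell^{-20},$$
$$J=\Big\lfloor\tfrac1{10}\sqrt{\ell/\ln\ell}\Big\rfloor,\qquad Q=(K/\ell^3)^{1/(J+1)},\qquad m_j=K/Q^{j+1}\quad(-1\le j\le J).$$
Thus $m_{-1}=K$, $m_J=\ell^3$ and $\ln Q\sim10\sqrt{\ell\ln\ell}$.

### 4.1 Choosing the Panel

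Results against a small panel are cheap to verify. The difficulty is to verify the panel itself. We pass through panels of sizes about $m_0,m_1,\dots,m_J$, each chosen from *all* arms according to their results against the previous one. Membership is graded and carries random signs, so that small undetected changes largely cancel.

**The seed.** Let $d(z)=K^{-1/2}\sum_uM_{zu}$. Fix a number $t$ with
$$\sum_z\Pr_\mu[d(z)>t]\le m_0\le\sum_z\Pr_\mu[d(z)\ge t].$$
For each level $j=0,\dots,J$, independently tile $\mathbb R^D$ by a uniformly shifted grid of half-open cubes of side $\kappa$. Give each cube $c$ an independent uniform *mark* $\epsilon_c\in\{\pm1\}^D$. A cube of level 0 is *active* if all its points have first coordinate greater than $t$. Cubes of level $j\ge1$ are active independently with probability $m_j/K$. The seed makes no reference to the names of the arms.

Each cube has a bump function
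$$\phi_c(\xi)=\min\Big\{1,\ \max\big\{0,\ \tau^{-1}\operatorname{dist}_\infty(\xi,\mathbb R^D\setminus c)-1\big\}\Big\}.$$
It is $\tau^{-1}$-Lipschitz in the maximum norm, and it vanishes within distance $\tau$ of the complement of $c$.

**Signatures and panels.** Start with $v_{-1}(z)=(1,0,\dots,0)$ for all $z$. For $j=0,\dots,J$, define
$$\xi_j(y)=\frac1{\sqrt{m_{j-1}}}\sum_zM_{yz}\,v_{j-1}(z),\qquad v_j(z)=\sum_{c\text{ active at level }j}\phi_c(\xi_j(z))\,\epsilon_c.$$
We call $\xi_j(y)$ the *signature* of $y$, and $Z_j=Z_j(M)=\{z:v_j(z)\ne0\}$ the *panel* of level $j$. In particular $Z_{-1}=[K]$. Define
$$w_M(\{y,z\})=Q\sum_{j=-1}^J\frac{\mathbf 1(y\in Z_j)+\mathbf 1(z\in Z_j)}{|Z_j|},$$
where empty panels contribute zero. For every $M$ and every seed, the total weight is at most
$$(J+2)QK=K\exp\big(O(\sqrt{\ln K\ln\ln K})\big)=K^{1+o(1)}.\tag{1}$$

Order the final panel $Z_J$ by the lexicographic order of its members' cubes. For an ordered set $Z$, the *record* of an arm $y$ is $(M_{yz})_{z\in Z}$. A *leader* for $Z$ is an arm outside $Z$ whose record is lexicographically largest among such arms.

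The main technical result is the following (proof in Appendix B).

**Proposition 5 (Stability of the panel).** *Draw $M\sim\mu$ and the seed independently. With probability $1-O(1/\ell)$, all of the following hold.*

1. *$Z_J$ has at most $2\ell^3$ members, and they lie in distinct cubes. Any two arms have different results against at least two other members of $Z_J$.*
2. *No $x\in Z_J$ is a leader for $Z_J\setminus\{x\}$.*
3. *Let $M'$ be any tournament and $X$ any set of at most one arm. Suppose the pairs of $M\triangle M'$ disjoint from $X$ have $w_{M'}$-weight less than 1. Then $Z_J(M')\setminus X=Z_J\setminus X$, and each of these arms lies in the same level-$J$ cube for $M$ and $M'$.*

In part 3, $M'$ may depend on the seed, and the weights are those of $M'$.

### 4.2 A Monotone Refinement of the Uncovered Set

A *ticket* of a tournament $M'$ is a pair $(x,w)$ obtained as follows.

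1. Order $Z_J(M')$ and choose a leader, if one exists.
2. If this leader is uncovered, let $x$ be the leader. Otherwise let $x$ be any uncovered arm.
3. Let $F$ be the edges of a spanning out-tree of $M'$ with root $x$ and depth at most two. Put $w=w_{M'}+\mathbf 1_F$.

Every way of resolving ties and making the free choices yields a ticket.

**Definition 6 (Panel solution).** Given a ticket $(x,w)$ of $M'$ and a tournament $M$, call a pair of $M\triangle M'$ *charged* unless it is a pair that $x$ wins in $M$. The ticket *accepts* $M$ if the charged pairs have weight less than 1. The set $\mathrm{PS}(M)$ consists of the arms named by the tickets, of any tournament, that accept $M$.

**Theorem 7 (Main theorem).** *For every smooth prior $\mu$ and sufficiently large $K$, the seed can be fixed so that:*

1. *PS is a monotone tournament solution refining UC, and hence is Condorcet-consistent;*
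2. *$\Pr_{M\sim\mu}[\,|\mathrm{PS}(M)|=1\,]\ge1-O(1/\ln K)$;*
3. *$\operatorname{cert}(\mathrm{PS})\le K\exp\big(O(\sqrt{\ln K\ln\ln K})\big)$.*

The proof is in Appendix C. Combining it with Theorem 3 gives:

**Corollary 8 (Regret for the panel solution).** *On every instance without ties and for all $T\ge3$, the anytime algorithm for PS satisfies*
$$\mathbb E\,\mathcal R_T\le\frac{K^{1+o(1)}\ln T+O(K^2\ln^2(K/\Delta))}{\Delta^2}.$$

### 4.3 Refinements of Other Solutions

The panel also breaks ties within any solution whose winners are cheap to find (proof in Appendix C).

**Theorem 9 (General refinement).** *Suppose a randomized algorithm that never errs finds an element of $\mathsf S(M)$ with at most $q$ noiseless edge queries in expectation, for every $M$. For every smooth prior $\mu$ and sufficiently large $K$, there is a tournament solution $\mathsf S^*$ refining $\mathsf S$ such that*
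$$\Pr_{M\sim\mu}[\,|\mathsf S^*(M)|=1\,]\ge1-O(1/\ln K),\qquad \operatorname{cert}(\mathsf S^*)\le(\ell+1)q+K^{1+o(1)}.$$

For the Banks set, use the greedy procedure of [17] with random pivots. Start with $U=[K]$. Repeatedly pick a uniform pivot in $U$ and keep only the arms that beat it, until $U$ is empty. The pivots form a transitive set, and no arm beats them all, so the last pivot is a Banks winner. Each step at least halves $|U|$ in expectation, so $q\le2K$.

**Corollary 10 (Banks set).** *For every smooth prior and sufficiently large $K$, some refinement of BA has a unique winner with probability $1-O(1/\ln K)$ and satisfies the regret bound of Corollary 8.*

## 5 Lower Bounds

By Theorem 4, each of the following bounds the cost of identification from below (proof in Appendix D).

**Proposition 11.**

1. *If $\mathsf S$ is Condorcet-consistent, then $\operatorname{cert}(\mathsf S,M)\ge(K-1)/2$ for all $M$.*
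2. *If $\mathsf S$ refines CO, then $\operatorname{cert}(\mathsf S,M)=\Omega(K^{3/2}/\sqrt{\ln K})$ for almost all $M$.*
3. *Let $K$ be odd. If $\mathsf S=\mathrm{CO}$, or if $\mathsf S$ has a unique winner on every tournament with no nontrivial automorphism, then $\operatorname{cert}(\mathsf S)\ge(K-1)^2/2$.*

Part 1 shows that the exponent in Theorem 7 is optimal. For regret, optimality follows from the lower bound on Condorcet instances [3]. Part 2 shows that the worst case of the panel solution is polynomially cheaper than the typical case of the Copeland set. Part 3 shows that Theorem 7 cannot be strengthened to give uniqueness on every tournament without symmetry.

## 6 Conclusion

A label-invariant, monotone and uncovered winner can be almost always unique while having the asymptotic regret of a Condorcet winner, up to a factor $K^{o(1)}$. These requirements therefore cannot imply a lower bound of $K^{1+\varepsilon}\ln T$ for any fixed $\varepsilon>0$.

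Our results concern the coefficient of $\ln T$. The quadratic additive term dominates until $\ln T$ is nearly linear in $K$, and our constants require very large $K$. The seed is fixed by an averaging argument and may depend on the prior. We do not know whether the factor $K^{o(1)}$ can be made polylogarithmic.

## References

[1] S. Ramamohan, A. Rajkumar, S. Agarwal. Dueling bandits: Beyond Condorcet winners to general tournament solutions. *NIPS*, 2016.

[2] Y. Yue, J. Broder, R. Kleinberg, T. Joachims. The K-armed dueling bandits problem. *JCSS*, 2012.

[3] J. Komiyama, J. Honda, H. Kashima, H. Nakagawa. Regret lower bound and optimal algorithm in dueling bandit problem. *COLT*, 2015.

[4] M. Zoghi, Z. Karnin, S. Whiteson, M. de Rijke. Copeland dueling bandits. *NIPS*, 2015.

[5] J. Komiyama, J. Honda, H. Nakagawa. Copeland dueling bandit problem: Regret lower bound, optimal algorithm, and computationally efficient algorithm. *ICML*, 2016.

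[6] M. Fey. Choosing from a large tournament. *Social Choice and Welfare*, 2008.

[7] Y. Malinovsky, J. W. Moon. On round-robin tournaments with a unique maximum score. *Australasian Journal of Combinatorics*, 2024.

[8] Z. Karnin. Verification based solution for structured MAB problems. *NIPS*, 2016.

[9] R. Degenne, W. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.

[10] S. Aaronson. Quantum certificate complexity. *JCSS*, 2008.

[11] A. Tal. Properties and applications of Boolean function composition. *ITCS*, 2013.

[12] A. Maiti, P. Dey. Query complexity of tournament solutions. arXiv:1611.06189.

[13] N. Mande, M. Paraashar, N. Saurabh. Randomized and quantum query complexities of finding a king in a tournament. arXiv:2308.02472.

[14] L. Babai, P. Erdős, S. Selkow. Random graph isomorphism. *SIAM Journal on Computing*, 1980.

[15] J. Gaudio, M. Rácz, A. Sridhar. Average-case and smoothed analysis of graph isomorphism. arXiv:2211.16454.

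[16] P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 2002.

[17] O. Hudry. A note on "Banks winners in tournaments are difficult to recognize" by G. J. Woeginger. *Social Choice and Welfare*, 2004.

[18] W. Feller. Generalization of a probability limit theorem of Cramér. *Transactions of the AMS*, 1943.

[19] D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan. A tail bound for read-k families of functions. *Random Structures & Algorithms*, 2015.

[20] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[21] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

## A Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Suppose round $k$ proposes $x\notin\mathsf S(M)$. Then $w(\widehat M\triangle M)\ge1$. By Hoeffding's inequality, a pair in this difference that is dueled $n_e$ times passes step 4 with probability at most $e^{-2\gamma^2n_e}$. All of these pairs pass with probability at most $(\delta/2^k)^2$. Summing over $k$ bounds the error by $\delta$.

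Let $k_0$ be the first round with $\gamma\le\Delta/2$. From then on, a round succeeds unless one of its at most $K^2$ empirical means underestimates the better arm's winning probability by more than $\gamma$. This has probability at most $K^2e^{-2\gamma^2n}\le1/16$. Hence round $k_0+i$ is reached with probability at most $16^{-i}$. Round $k$ costs
$$O\big(4^k[K^2\ln K+\operatorname{cert}(\mathsf S)(k+\ln(1/\delta))]\big).$$
Summing, with $4^{k_0}\le16/\Delta^2$ and $\operatorname{cert}(\mathsf S)\le K^2$, proves the first bound.

The expected regret of an epoch is at most its expected identification cost plus 1. By time $T$, only $O(1+\ln\ln T)$ epochs have begun, and they satisfy $\sum_r\ln T_r=O(\ln T)$. To finish, use $a\ln\ln T\le\ln T+a\ln a$ with $a=K^2\ln(K/\Delta)$. ∎

**Proof of Theorem 4.** Put $h=\ln(1/\delta)/(44\Delta^2)$. For $x\notin\mathsf S(M')$, let $E$ be the event that the algorithm returns $x$ after at most $h$ duels on $M\triangle M'$. On the instance $\frac12+\Delta M'$, this event has probability at most $\delta$.

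Stop the run before it exceeds $h$ such duels. Each of them has $\chi^2$-divergence $4\Delta^2/(\frac14-\Delta^2)\le22\Delta^2$ between the two instances. The likelihood ratio of the stopped run therefore has second moment at most $e^{22\Delta^2h}=\delta^{-1/2}$ under $M'$. By Cauchy–Schwarz, $E$ has probability at most $\delta^{1/4}$ under $M$.

There are at most $K2^{K^2}$ choices of $(x,M')$. For small $\delta$, with probability at least $\frac12$ none of these events occurs. In that case the duel counts divided by $h$, together with the returned arm, form a certificate at $M$. So at least $h\operatorname{cert}(\mathsf S,M)$ duels were made. ∎

## B Proof of Proposition 5

We use four published results. Below, $\sigma$ denotes independent uniform signs.

- **(F1)** [18, with the Berry–Esseen theorem for $x<0$.] A sum of independent $\pm1$ variables with variance $V\ge K/\ell$ exceeds its mean by at least $x\sqrt V$ with probability $(1+O(K^{-1/3}))\overline\Phi(x)$, uniformly for $x\le2\ell$. Here $\overline\Phi$ is the Gaussian tail.
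- **(F2)** [19] Consider indicators that are functions of independent variables, where each variable affects at most two indicators. Their sum satisfies the Chernoff bounds with the exponent halved.
- **(F3)** [20, Chapter 4: the contraction principle and the Kahane–Khintchine inequality.] For bounded $\mathcal U\subset\mathbb R^n$, let $R=\mathbb E\sup_{u\in\mathcal U}|\sum_i\sigma_iu_i|$. For fixed reals $a_i$, the variable $\sup_{u\in\mathcal U}|\sum_ia_i\sigma_iu_i|$ has mean at most $\|a\|_\infty R$ and $L^p$ norm $O(\sqrt p)\|a\|_\infty R$.
- **(F4)** [21] If the maps $f_i:\mathbb R^D\to\mathbb R$ are $L$-Lipschitz in the Euclidean norm, then over any bounded family of arrays $\delta$,
$$\mathbb E\sup_\delta\sum_i\sigma_if_i(\delta(i))\le\sqrt2L\;\mathbb E\sup_\delta\sum_{i,k}\sigma_{ik}\delta(i)_k.$$

### B.1 Transferring the randomness from cubes to arms

For $1\le j\le J$, let $A_j$ contain each arm independently with probability $m_j/K$. Give each arm an independent uniform mark $\epsilon_j(z)\in\{\pm1\}^D$. Define *ideal signatures* by $\tilde\xi_0=\xi_0$, $\tilde\xi_1=\xi_1$ and
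$$\tilde\xi_{j+1}(y)=m_j^{-1/2}\sum_{z\in A_j}M_{yz}\,\phi_{j,z}(\tilde\xi_j(z))\,\epsilon_j(z)\qquad(1\le j<J),$$
where $\phi_{j,z}$ is the bump function of the level-$j$ cube containing $\tilde\xi_j(z)$.

Generate levels $j\ge1$ of the seed in order. If the actual level-$j$ signatures of $M$ lie in distinct cubes, give the cube of $z$ the mark $\epsilon_j(z)$, and make it active exactly when $z\in A_j$. Use fresh randomness for everything else. The resulting seed has the correct law and is independent of $M$. If the ideal signatures lie in distinct cubes at every level $j\ge1$, they equal the actual ones.

Let $A_0$ be the set of arms in active cubes of level 0. Call $z$ *deep* at level $j$ if $\tilde\xi_j(z)$ is at distance at least $3\tau$ from the complement of its cube. The level-$j$ grid is independent of $\tilde\xi_j$. So, given the signatures, an arm fails to be deep with probability at most $6D\tau/\kappa=6\ell^{-8}$.

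### B.2 Signatures are distinct

**Lemma 12.** *With probability $1-O(1/\ell)$:*

- *$|A_j|\le2m_j$ for $0\le j\le J$;*
- *the ideal signatures lie in distinct cubes at each level $1\le j\le J$;*
- *every arm of $A_J$ is deep at level $J$;*
- *any two arms have different results against at least two other members of $A_J$.*

**Proof.** We twice use the following observation. By the Paley–Zygmund inequality, $|\sum_ia_i\sigma_i|\ge\|a\|_2/2$ with probability at least $3/16$. Hence, for independent uniform marks $\epsilon_i$,
$$\|a\|_2>2\kappa\quad\Longrightarrow\quad\Pr\Big[\big\|\textstyle\sum_ia_i\epsilon_i\big\|_\infty\le\kappa\Big]\le(13/16)^D.\tag{2}$$
This probability is small enough for a union bound over all pairs of arms and all levels.

*Occupancy at level 0.* Each edge has variance at least $2/\ell$, so $d(z)$ has variance at least $1/\ell$. The Gaussian hazard rate at $x$ is at most $1+\max(x,0)$. Thus (F1) gives, for every $a$,
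$$\Pr[a\le d(z)\le a+\kappa]\le O(\ell^{-8})\Pr[d(z)\ge a]+K^{-2}.$$
Summing over $z$ at $a=t$ shows that $\sum_z\Pr[d(z)\ge t]\le2m_0$. Given the grid, it follows that $\mathbb E|A_0|=(1-o(1))m_0$, and that each active cube has expected occupancy $O(m_0\ell^{-8})$.

At most $K$ cubes can be occupied, and each edge affects two values $d(z)$. By (F2), with probability $1-O(1/K)$ we have $\frac34m_0\le|A_0|\le2m_0$, and no active cube holds more than $m_0/\ell^4$ arms. By Markov's inequality, with probability $1-O(\ell^{-8})$ at most $m_0/8$ arms with $d(z)>t$ fail to be deep.

*Separation at level 1.* Fix $y\ne y'$. Then
$$\xi_1(y)-\xi_1(y')=m_0^{-1/2}\sum_{c\text{ active}}S_c\,\epsilon_c,\qquad S_c=\sum_z(M_{yz}-M_{y'z})\phi_c(\xi_0(z)).$$
Let $S'_c$ omit the terms $z=y,y'$, so that $\|S-S'\|_2\le2$. Condition on the level-0 grid and on all edges not incident to $y$. Each remaining term depends only on $M_{yz}$. The two possible values of $\xi_0(z)$ are $2/\sqrt K\le\tau$ apart, so $z$ can contribute to only one cube. Hence the $S'_c$ are independent.

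For an active cube $c$, let $n_c$ count the arms $z\ne y,y'$ with $\phi_c=1$ at both possible values. The occupancy bounds imply
$$\sum_cn_c\ge m_0/2,\qquad \max_cn_c\le m_0/\ell^4.$$
These two conditions are determined by the conditioning, so we may assume them.

Now $S'_c$ is a sum of independent bounded terms with variance $V\ge2n_c/\ell$. When $n_c\ge1$,
$$\mathbb E S_c'^4=O\big((\mathbb ES_c'^2)^2+V\big)=O(\ell)\,(\mathbb ES_c'^2)^2.$$
By Paley–Zygmund, $S_c'^2\ge n_c/\ell$ with probability $\Omega(1/\ell)$. Apply a Chernoff bound to $\sum_cn_c\mathbf 1(S_c'^2\ge n_c/\ell)$. It gives $\|S'\|_2^2=\Omega(m_0/\ell^2)$, except with probability $e^{-\Omega(\ell^3)}$. So (2) applies and separates $y$ from $y'$.

*Later levels.* By Chernoff bounds, with probability $1-O(1/K)$ we have $|A_j|\le2m_j$ for all $j\ge1$, and any two arms have different results against at least $K/(2\ell)$ others. By Markov's inequality, at each level at most $K/\ell^2$ arms fail to be deep, except with probability $O(\ell^{-6})$.

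Thus at least $K/(3\ell)$ deep arms distinguish a given pair. For $j\ge1$, the set $A_j$ is independent of which arms these are. It contains at least $m_j/(6\ell)\ge2$ of them, except with probability $e^{-\Omega(\ell^2)}$. For $j<J$, the coefficient vector of $\tilde\xi_{j+1}(y)-\tilde\xi_{j+1}(y')$ then has squared norm at least $2/(3\ell)$, and (2) applies. For $j=J$, we obtain the last assertion.

Finally, the expected number of arms of $A_J$ that are not deep is at most $6\ell^{-5}$. ∎

On the event of Lemma 12, ideal and actual signatures agree and $Z_J=A_J$. This proves part 1 of Proposition 5.

For part 2, condition on $M$, the level-$J$ grid and $\tilde\xi_J$. Order all arms by their cubes, breaking ties in a fixed way. Let $\lambda(A)$ be the leader for $A$ when it is unique. With $p=m_J/K$,
$$\sum_x\Pr\big[x\in A_J,\ \lambda(A_J\setminus\{x\})=x\big]=\frac p{1-p}\sum_x\Pr[\lambda(A_J)=x]\le\frac p{1-p}.$$
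By part 1, records remain distinct after one panel member is removed, so the leaders in question are unique. Part 2 follows.

### B.3 Small changes do not accumulate

Set $\theta=Q^{-1/2}$ and $\eta=\ell^{25}\theta$. We have $\ln(1/\theta)\sim5\sqrt{\ell\ln\ell}$ and $24J\ln\ell\le2.4\sqrt{\ell\ln\ell}$. Hence, for large $K$,
$$\ell^{24J}\eta\le1.\tag{3}$$

We work with arrays in $\mathbb R^{K\times D}$, whose rows are indexed by arms. Norms and inner products are entrywise. For $1\le j<J$, define
$$\psi_{j,z}(\delta)=\phi_{j,z}(\tilde\xi_j(z)+\delta(z))-\phi_{j,z}(\tilde\xi_j(z)),$$
$$L_j(\delta)(y)=m_j^{-1/2}\sum_{z\in A_j}M_{yz}\,\psi_{j,z}(\delta)\,\epsilon_j(z).$$
Put $L_0=0$ and $\mathcal D_0=\{0\}$. For $j\ge1$, let $\mathcal D_j$ consist of all arrays
$$L_{j-1}(\delta)+Mu+s+h\tag{4}$$
with
$$\delta\in\mathcal D_{j-1},\qquad\|u\|_1\le\eta,\qquad\|s\|_1\le6D\theta\sqrt{m_j},\qquad\|h\|_\infty\le3\theta/\sqrt{m_j}.$$
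Section B.4 shows that these sets contain every change of signatures that $M'$ can cause. Each $\mathcal D_j$ contains $0$. Both $\mathcal D_j$ and the maps $\psi_{j,z}$ are independent of the marks of level $j$.

**Lemma 13.** *Condition on $M$, the grids, the level-0 marks and the sets $A_j$, and assume $|A_j|\le2m_j$ for all $j$. With probability $1-O(1/\ell)$, we have $\|L_j(\delta)\|_\infty\le\tau/4$ for all $j<J$ and all $\delta\in\mathcal D_j$.*

**Proof.** Put $r_0=0$, and for $1\le j<J$ put
$$R_j=\mathbb E_\sigma\sup_{\delta\in\mathcal D_j}\Big|\sum_{z\in A_j}\sigma_z\psi_{j,z}(\delta)\Big|,\qquad r_j=\frac{\mathbb E R_j}{\sqrt{m_j}}.$$
The sum vanishes at $\delta=0$, so removing the absolute value costs at most a factor 2. By (F4),
$$R_j\le\frac3\tau\,\mathbb E_\sigma\sup_{\delta'\in\mathcal D_j}\langle\sigma,\delta'\rangle,$$
where $\sigma$ now has independent signs on the rows of $A_j$ and zeros elsewhere.

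Let $a=M^\top\sigma$. Each entry is a sum of at most $2m_j$ independent signs, so $\mathbb E\|a\|_\infty\le3\sqrt{\ell m_j}$. For the last three terms of (4),
$$\langle\sigma,Mu\rangle\le\eta\|a\|_\infty,\qquad\langle\sigma,s+h\rangle\le12D\theta\sqrt{m_j}\le\eta\sqrt{m_j}.$$
The first term vanishes for $j=1$. For $j\ge2$ it gives
$$\langle\sigma,L_{j-1}(\delta)\rangle=m_{j-1}^{-1/2}\sum_{k=1}^D\ \sum_{z\in A_{j-1}}a_{zk}\,\epsilon_{j-1}(z)_k\,\psi_{j-1,z}(\delta).$$
Fix $\sigma$ and the marks of levels below $j-1$. By (F3), applied to each $k$, the expected supremum over $\delta\in\mathcal D_{j-1}$ is at most $D\|a\|_\infty R_{j-1}/\sqrt{m_{j-1}}$. Altogether,
$$r_j\le\frac3\tau\Big(3\sqrt\ell\,(Dr_{j-1}+\eta)+\eta\Big)\le\ell^{23}(r_{j-1}+\eta).$$
Hence $r_j\le\ell^{24j}\eta$, which is at most $\ell^{-24}$ for $j<J$ by (3).

Given the earlier marks, (F3) bounds the $L^\ell$ norm of $\sup_\delta|L_j(\delta)(y)_k|$ by $O(\sqrt\ell)R_j/\sqrt{m_j}$. There are $KD$ entries, and $(KD)^{1/\ell}=O(1)$. Therefore
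$$\mathbb E\sup_{\delta\in\mathcal D_j}\|L_j(\delta)\|_\infty=O(\ell^{-23}).$$
Apply Markov's inequality and take a union bound over the at most $\ell$ levels. ∎

### B.4 Proof of part 3

Assume the events of Lemmas 12 and 13. Fix $M'$ and $X$ as in the statement, and use primes for quantities computed from $M'$. For $y\notin X$, we have
$$\xi'_{j+1}(y)-\xi_{j+1}(y)=m_j^{-1/2}\sum_{z\notin X}M_{yz}\big(v'_j(z)-v_j(z)\big)+s(y)+h(y).\tag{5}$$
Here
$$s(y)=m_j^{-1/2}\sum_{z\notin X}(M'_{yz}-M_{yz})v'_j(z),$$
and $h$ collects the terms with $z\in X$. Set $s=h=0$ on $X$. Then $\|h\|_\infty\le2/\sqrt{m_j}=2\theta/\sqrt{m_{j+1}}$.

The weight condition allows at most $|Z'_j|/Q$ reversed entries $(y,z)$ with $z\in Z'_j$ and $y,z\notin X$. Each contributes at most $2D/\sqrt{m_j}$ to $\|s\|_1$. So
$$|Z'_j|\le3m_j\quad\Longrightarrow\quad\|s\|_1\le6D\theta\sqrt{m_{j+1}}.\tag{6}$$

We show by induction on $j$ that, outside $X$, the change $\xi'_j-\xi_j$ equals an array $\delta_j$ of the form (4). For $j=0$ this means $\delta_0=s+h$ with the stated bounds, which follows from (5) and (6) at level $-1$.

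Suppose the claim holds at level $j$. Call $z\notin X$ *displaced* if $\|\delta_j(z)\|_\infty>\tau$. By Lemma 13, the terms of $\delta_j$ other than $s$ have total maximum norm at most $\tau/4+\eta+3\theta\le\tau/2$. The number of displaced arms is therefore at most
$$2\|s\|_1/\tau\le12D\theta\sqrt{m_j}/\tau.\tag{7}$$
An arm outside $X$ that is not displaced can have a nonzero bump only in its original cube. So $Z'_j$ consists of arms of $A_j$, displaced arms and arms of $X$. This gives $|Z'_j|\le3m_j$, and (6) applies.

For $z\notin X$, split $v'_j(z)-v_j(z)$ into the change in the contribution of its original cube and a remainder $e(z)$. Put $e=0$ on $X$. The remainder is supported on displaced arms, so (7) gives $\|e\|_1\le12\ell^{24}\theta\sqrt{m_j}$.

- **Case $j=0$.** The changes in the original cubes have total $\ell_1$ norm at most
$$\frac D\tau\sum_{z\in A_0}\|\delta_0(z)\|_\infty\le\frac D\tau(6D+6)\theta\sqrt{m_0}\le12\ell^{24}\theta\sqrt{m_0}.$$
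So the sum in (5) is $(Mu)(y)$ with $\|u\|_1\le24\ell^{24}\theta\le\eta$. Hence $\delta_1\in\mathcal D_1$.

- **Case $1\le j<J$.** The changes in the original cubes contribute $L_j(\delta_j)$, apart from its term with $z\in X$. That term has entries at most $1/\sqrt{m_j}$, and we absorb it into $h$. The remainder contributes $Mu$ with $u=e/\sqrt{m_j}$ and $\|u\|_1\le\eta$. Hence $\delta_{j+1}\in\mathcal D_{j+1}$.

This completes the induction. At level $J$, the bound (7) is less than 1, so no arm is displaced. Arms outside $A_J\cup X$ therefore stay off the panel. Arms of $A_J\setminus X$ are deep, so they stay in their cubes with bump value 1. ∎

## C Proofs of Theorems 7 and 9

**Proof of Theorem 7.** We first check the properties that hold for every seed.

- *PS is a tournament solution.* Each tournament is accepted by its own tickets. Signatures commute with relabeling and all free choices are included, so the family of tickets is closed under relabeling.
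- *PS is monotone.* Reversing a loss of $x$ in $M$ cannot create a charged pair for a ticket naming $x$.
- *PS refines UC.* All edges of $F$ at $x$ are wins for $x$ in $M'$. So any edge of $F$ reversed in $M$ is charged, and it has weight at least 1. An accepted tournament therefore contains $F$.
- *Certificates are small.* Each ticket of $M'$ is a certificate at $M'$. By (1), its size is at most $(J+2)QK+K$.

It remains to prove uniqueness. Assume the event of Proposition 5. By a Chernoff bound, we may also assume that $M$ has at least $K/(2\ell^2)$ paths of length two from each arm to each other arm. Suppose a ticket $(x,w)$ of $M'$ accepts $M$. Part 3 of Proposition 5 applies with $X=\{x\}$. In particular $|Z_J(M')|\le2\ell^3+1$, so the ticket chose a leader $y$.

We claim that $y=x$. Suppose not. Every pair has weight at least $2Q/K$, so fewer than $K/Q$ pairs are charged. A path of length two in $M$ that starts at $y$ and whose middle arm is not $x$ contains no win of $x$. It therefore survives in $M'$ unless it contains a charged pair. The paths to a given arm are edge-disjoint, and $K/(2\ell^2)>K/Q+1$. So $y$ is uncovered in $M'$, and the ticket would have named $y$. This proves the claim.

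Since $x$ is the leader, it is not on the panel of $M'$. Hence $Z_J(M')=Z_J\setminus\{x\}$ as ordered sets. Every pair meeting this set has weight at least $Q/(2\ell^3)\ge1$, so none is charged. Against this set, all arms other than $x$ therefore have the same record in $M$ as in $M'$. The record of $x$ is at least as good in $M$ in every coordinate.

Thus $x$ is a leader for $Z_J\setminus\{x\}$ in $M$. By part 2, $x\notin Z_J$. By part 1, $x$ is then the unique leader for $Z_J$ in $M$. So $|\mathrm{PS}(M)|=1$ with probability $1-O(1/\ell)$ over $M$ and the seed. By averaging, some fixed seed achieves this probability over $M$ alone. ∎

**Proof of Theorem 9.** Add the random bits of the given algorithm to the seed. Form a ticket of $M'$ as follows.

1. Order its final panel, and relabel the arms in order of their records.
2. Run the algorithm on the relabeled tournament for at most $\ell q$ queries. Let $F$ be the set of queried pairs.
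3. If the run finishes, let $x$ be its output. Otherwise choose any arm $x$ and at most $q$ pairs whose orientations in $M'$ force $x$ to be a winner of $\mathsf S$, and add those pairs to $F$.

The choice in step 3 is possible because some run of the algorithm uses at most $q$ queries and never errs. The ticket is $(x,w)$ with $w=w_{M'}+\mathbf 1_F$, and again all ways of breaking ties are included. Let $\mathsf S^*(M)$ consist of the arms named by tickets, of any $M'$, with $w(M\triangle M')<1$. As before, $\mathsf S^*$ is a tournament solution refining $\mathsf S$, and its tickets are certificates of the required size.

Assume the event of Proposition 5, so that the records in $M$ are distinct. By Markov's inequality, the run on $M$ finishes within $\ell q$ queries except with probability $1/\ell$. Suppose a ticket of $M'$ has $w(M\triangle M')<1$. Part 3 with $X=\emptyset$ gives the same ordered panel for $M$ and $M'$. Pairs meeting that panel have weight at least 1, so the records and the relabeling agree. The tournaments also agree on $F$, so the two runs coincide. The ticket therefore names the output of the run on $M$. Fix the seed by averaging. ∎

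## D Proof of Proposition 11

Let $(x,w)$ be a certificate at $M$.

*Part 1.* Any arm $y\ne x$ can be made a Condorcet winner by changing only pairs that contain $y$. Those pairs must have total weight at least 1. Summing over $y$ counts each pair at most twice.

*Part 2.* Put $b=\lceil\sqrt{K\ln K}\rceil$. By Hoeffding's inequality, in almost every tournament each arm's number of wins is within $b$ of $(K-1)/2$. Choose $y\ne x$ uniformly and reverse $2b+1$ uniformly chosen losses of $y$. Then $y$ has more wins than $x$, so the reversed pairs have weight at least 1. Each pair is reversed with probability $O(b/K^2)$. Taking expectations shows that the total weight is $\Omega(K^2/b)$.

*Part 3.* Let $M$ be the cyclic tournament, in which $i$ beats $i+1,\dots,i+(K-1)/2$ modulo $K$. After one edge is reversed, its endpoints are the unique arms with the most and the fewest wins. An automorphism of the new tournament fixes both, so it is also an automorphism of $M$ fixing an arm. The in-neighborhood and out-neighborhood of that arm are transitive, so the automorphism is the identity.

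Under either hypothesis, each of the $\binom K2$ single reversals therefore has a unique winner. By rotational symmetry, $x$ is that winner for exactly a $1/K$ fraction of them. Every other pair must have weight at least 1. The total weight is thus at least $(1-1/K)\binom K2=(K-1)^2/2$. ∎
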